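# How Many Atoms Does a Fluent Need? Sharp Thresholds for Translating Action Language C into Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lierler showed that the complement action atoms in the Lifschitz–Turner translation of action language C can be dropped. The resulting program has linear size and two atoms per fluent and time point. We determine how far the number two can be lowered. We consider definite descriptions $D$ with laws of bounded length, long horizons $T$, and propositional programs without disjunction or aggregates that remain correct when a plan is supplied as facts. For size $O(T|D|)$, the threshold is $2$ if the fluent atoms are kept, $3/2$ if in addition all fluents are inertial, and $1.2938\ldots$ if only essential equivalence is required. Below each threshold the worst-case size is $\Omega(T|D|^2)$. We also find the thresholds for size $O(T|D|^c)$, for every integer $c\ge2$. For programs with short rules, the lower bounds in $|D|$ hold without the assumption about facts, up to an arbitrarily small loss in the exponent. With disjunction, the threshold for linear size drops to $1$.

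## 1 Introduction

Action languages are commonly implemented by translation into answer set programming. For language C, Lifschitz and Turner (1999) defined a program $lp_T(D)$ whose answer sets describe the histories of length $T$ of a definite description $D$. It represents each fluent and each action, at each time, by an atom and a complement atom. Lierler (2019) proved that $lp_T(D)$ is a conservative extension of a program $simp_T(D)$, derived from Babb and Lee (2013), that has no complement action atoms. This is one of her main examples of *essential equivalence*: on every instance of a problem, the answer sets of two encodings are in one-to-one correspondence.

The complement fluent atoms survive that rewriting. *Could a better rewriting remove them too, or at least some of them?* We answer this question for laws of bounded length and long horizons. The competing programs are propositional, have no disjunction or aggregates, and must accept plans as facts. They need not be modular, tight, or efficiently constructible.

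- If the fluent atoms are kept, $simp_T$ is optimal. Removing any fixed fraction of its complement atoms forces size quadratic in $|D|$ in the worst case. For size $O(T|D|^c)$, the threshold is $1+1/c$ atoms per fluent and time point.
- If all fluents are inertial, half of the complement atoms can asymptotically be removed at linear size, and no larger fraction can. All of them can be removed at quadratic size.
- If states may be recoded, as essential equivalence permits, $simp_T$ is not optimal. The threshold for linear size is the root $\gamma=1.2938\ldots$ of $\gamma^\gamma=2(\gamma-1)^{\gamma-1}$.

These results have a common explanation. Language C requires a cause for every fluent, whether true or false. An answer set requires support only for its true atoms. We show that in a program of size $O(T|D|^c)$ a true atom can verify, on average, about $c$ causes and no more.

**Related work.** Translations of causal theories also represent the two values of a Boolean fluent separately (Ferraris et al. 2012). We know of no earlier lower bound on the number of atoms that such translations need. Lifschitz and Razborov (2006) and Shen and Zhao (2014) compare the sizes of programs and formulas when no auxiliary atoms are allowed; we use none of their results. The closest trade-off is that of Emdin et al. (2022), between clauses and auxiliary variables in CNF encodings of parity. It does not account for support, which gives the atoms of a program their additional power.

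Our counting argument follows the spirit of the coding lemma of Paturi, Pudlák and Zane (1999) and the top-down method of Håstad, Jukna and Pudlák (1995). The constant $\gamma$, and the count of codewords behind it, also occur in the write-once memories of Rivest and Shamir (1982).

**Paper Outline.** Section 2 reviews programs and language C and defines encodings. Section 3 introduces two running examples and states the thresholds. Section 4 considers programs that need not accept facts, and programs with disjunction. The Appendix contains the proofs.

## 2 Preliminaries

### 2.1 Traditional Logic Programs

A *(traditional) program* is a finite set of rules $h\leftarrow \mathit{Body}$. The head $h$ is an atom or $\bot$. The body is a set of expressions $a$, $\mathit{not}\ a$ and $\mathit{not}\ \mathit{not}\ a$, where $a$ is an atom. The *size* of a program is its number of rules. The *length* of a rule is its number of atom occurrences.

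A *derivation* of a set $X$ of atoms is an enumeration $y_1,\dots,y_r$ of $X$ together with rules $R_1,\dots,R_r$ of the program such that, for each $i$:

- $R_i$ has head $y_i$, and its body is true in $X$;
- the unnegated body atoms of $R_i$ are among $y_1,\dots,y_{i-1}$.

A set is an *answer set* if it satisfies all rules and has a derivation. This is the usual definition by reducts, with the least model written out.

### 2.2 Review of Action Language C

A *(definite) description* $D$ has $n\ge1$ fluent names, a set of action names, and static and dynamic laws
$$\textbf{caused } l \textbf{ if } F,\qquad\qquad \textbf{caused } l \textbf{ if } F \textbf{ after } G .$$
Here $l$ is a fluent literal or $\bot$, $F$ is a conjunction of fluent literals, and $G$ is a conjunction of fluent and action literals. The *length* of a law is its number of literal occurrences. We write $|D|$ for the number of laws plus the number of names.

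A fluent $f$ is *inertial* if $D$ contains **caused** $l$ **if** $l$ **after** $l$ for both $l=f$ and $l=\neg f$. A description is inertial if all its fluents are.

Fix a horizon $T\ge1$. The *fluent atoms* are $f(t)$ for $0\le t\le T$, and their number is
$$\nu=n(T+1).$$
The *action atoms* are $a(t)$ for $0\le t<T$. A *trajectory* is a set of fluent atoms, and a *plan* is a set of action atoms. Let $H(A)$ be the set of trajectories that form a path, labelled by plan $A$, in the transition system of $D$.

A static law has an *instance* for each $t\in\{0,\dots,T\}$, and a dynamic law for each $t\in\{1,\dots,T\}$. The instance has head $l(t)$ and body $F(t)$ or $F(t)\wedge G(t-1)$, respectively. It is *violated* if its body is true and its head is false.

For a fluent atom $x$ of positive time, let $I(x)$ be the set of instances with head $x$ or $\neg x$. We call $x$ *explained* if some member of $I(x)$ has a true body. The semantics of C requires the resulting state of a transition to consist of exactly the caused literals. It can therefore be stated as follows, in the manner of literal completion (McCain and Turner 1997):

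> (∗) $s\in H(A)$ if and only if, in $A\cup s$, no instance is violated and every fluent atom of positive time is explained.

### 2.3 Encodings and their Rates

All atoms of a program $\Pi$ other than action atoms are its *state atoms*. Identifying a plan with a set of facts, put
$$AS(\Pi,A)=\{Y : Y\text{ is a set of state atoms and }A\cup Y\text{ is an answer set of }\Pi\cup A\}.$$

- $\Pi$ is an *encoding* of $(D,T)$ if $|AS(\Pi,A)|=|H(A)|$ for every plan $A$.
- An encoding is *faithful* if its state atoms include the fluent atoms and, for every $A$, restriction to the fluent atoms is a bijection from $AS(\Pi,A)$ to $H(A)$.
- The *rate* of an encoding is its number of state atoms divided by $\nu$.

In $simp_T(D)$, action atoms occur as heads only in the choice rules $a\leftarrow \mathit{not}\ \mathit{not}\ a$. Proposition 3 of Lierler (2019), which identifies its answer sets with paths, thus shows that it is a faithful encoding. It has rate $2$ and size $O(T|D|)$.

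Regard a plan as a problem instance, given by facts for its atoms and denials for the other action atoms. Then the encodings are exactly the programs essentially equivalent to $simp_T(D)$.

## 3 The Thresholds

### 3.1 Running Examples

Give each fluent $f$ a set of *triggers*, which are conjunctions of action names. A plan is *complete* if at every step every fluent has a true trigger.

The **free domain** has, for every fluent $f$ and each of its triggers $\tau$, the laws
$$\textbf{caused } f\textbf{ if } f\textbf{ after }\tau,\qquad \textbf{caused }\neg f\textbf{ if }\neg f\textbf{ after }\tau .$$
By (∗), $H(A)$ contains all $2^\nu$ trajectories if $A$ is complete, and is empty otherwise.

The **toggle domain** has the inertia laws and, for all such $f$ and $\tau$,
$$\textbf{caused } f\textbf{ if }\top\textbf{ after }\neg f\wedge\tau,\qquad \textbf{caused }\neg f\textbf{ if }\top\textbf{ after } f\wedge\tau .$$
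This domain is deterministic: a fluent changes exactly when it is triggered. In the *alternating trajectory*, all fluents are true at odd times and false at even times. It belongs to $H(A)$ exactly when $A$ is complete.

### 3.2 Statements

Let $\varphi(x)=x\log_2x-(x-1)\log_2(x-1)$. This function is strictly increasing for $x\ge1$, with $\varphi(1)=0$ and $\varphi(2)=2$. Let $\gamma=1.2938\ldots$ solve $\varphi(\gamma)=1$. We define numbers $\rho_c$ in three settings.

| Setting | Descriptions | Encodings | $\rho_1$ | $\rho_c$ for $c\ge2$ |
|---|---|---|---|---|
| F | all | faithful | $2$ | $1+1/c$ |
| I | inertial | faithful | $3/2$ | $1$ |
| E | all | all | $\gamma$ | $1$ |

Theorems 1–3 hold in each setting, with descriptions and encodings restricted as in the table.

**Theorem 1.** *Let $c,\ell$ be positive integers and $\rho>\rho_c$. There are $C$ and $T_0$ such that, for every description $D$ with laws of length at most $\ell$ and every $T\ge T_0$, some encoding of $(D,T)$ has rate at most $\rho$, size at most $CT|D|^c$, and rules of length at most $C$. In setting I with $c\ge2$, this also holds for $\rho=1$.*

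**Theorem 2.** *Let $c$ be a positive integer and $\rho<\rho_c$. There are $\delta>0$, $T_0$, and arbitrarily large descriptions $D$, with one fluent and laws of length at most $4$, such that for every $T\ge T_0$ every encoding of $(D,T)$ of rate at most $\rho$ has size greater than $\delta T|D|^{c+1}$.*

Strictly between consecutive thresholds, the two bounds agree up to a constant factor in both $T$ and $|D|$. For example, faithful encodings of rate $1.99$ have worst-case size $\Theta(T|D|^2)$. At rate $1.4$ the size is $\Theta(T|D|^3)$.

To see how recoding helps, represent the four values of two fluent atoms by the four subsets of $\{p,q,r\}$ with at least two elements. Each codeword has two true atoms, and their supporting rules can check the two causes. This already gives rate about $3/2$. Longer codes approach $\gamma$.

Inertia helps for a different reason. A false atom $f(t)$ needs checking only when $f(t-1)$ is true, and then the rules for $f(t-1)$ can do the checking.

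## 4 Two Variations

### 4.1 Programs that Need Not Accept Facts

Suppose that only the answer sets of $\Pi$ itself matter. Then $\Pi$ may also use the support of *action* atoms to check causes. Define *closed encodings*, and faithful closed encodings, by replacing $AS$ in Section 2.3 with
$$AS_0(\Pi,A)=\{Y: Y\text{ is a set of state atoms and }A\cup Y\text{ is an answer set of }\Pi\}.$$
The programs built for Theorem 1 have no action atoms in heads. Adding choice rules for the action atoms makes them closed encodings within the same bounds. For programs with short rules, the additional freedom lowers none of the thresholds.

**Theorem 3.** *Let $c$ be a positive integer, $\rho<\rho_c$ and $\eta>0$. There are $n,\ell,T_0$ and $\beta>0$ with the following property. For each $T\ge T_0$ there are arbitrarily large descriptions $D$, with $n$ fluents and laws of length at most $\ell$, such that every closed encoding of $(D,T)$ with rate at most $\rho$ and rules of length at most $|D|^\beta$ has size greater than $|D|^{c+1-\eta}$.*

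### 4.2 Disjunction

Now allow disjunctions of atoms in heads. As usual, an answer set is a minimal model of its reduct.

**Theorem 4.** *For all $\ell$ and $\rho>1$ there are $C$ and $T_0$ such that, for every description $D$ with laws of length at most $\ell$ and every $T\ge T_0$, some faithful disjunctive encoding of $(D,T)$ has rate at most $\rho$ and size at most $CT|D|$.*

Take $\rho<1+1/c$. By Theorem 2, no rewriting that keeps the atoms and the sets $AS(\Pi,A)$ can remove disjunction from these programs within size $O(T|D|^c)$. This applies in particular to any such extension of the local shifting studied by Lierler (2019).

## 5 Conclusions

The complement action atoms of $lp_T$ can be removed at no cost. Removing complement fluent atoms has a cost that rises in integer powers of $|D|$, and we have located the rates at which it rises. Two questions remain open. The constant $C$ in Theorem 1 depends on the length of laws, and we do not know the threshold in setting E for laws of unbounded length. We also do not know whether Theorem 3 holds without a bound on rule length.

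## Appendix A. Proofs for Section 3

We use two standard estimates:
$$\binom Nk\ge\frac{2^{k\varphi(N/k)}}{N+1}\quad(\text{integer }1\le k\le N),\qquad \sum_{j\ge k}\binom Nj\le2^{k\varphi(N/k)}\quad(\text{real }N/2\le k\le N).\tag{1}$$

### A.1 The Upper Bounds

A *$(b,c)$-scheme* for $(D,T)$ consists of:

- a partition of the fluent atoms into *blocks* of size at most $b$;
- for each block $B$, its own set $K_B$ of at most $2b$ state atoms and an injection $\kappa_B:2^B\to2^{K_B}$;
- for each $B$, $u\subseteq B$ and $p\in\kappa_B(u)$, a *duty* $\Delta(u,p)$. This is a set of at most $c$ atoms of positive time from $B^+=B\cup\{f(t+1):f(t)\in B,\ t<T\}$.

We require that, for every trajectory $s$, every atom $f(t)$ with $t\ge1$ meets one of two conditions:

- it lies in $\Delta(s\cap B,p)$ for some $B$ and some $p\in\kappa_B(s\cap B)$; or
- $f$ is inertial and has the same value in $s$ at times $t-1$ and $t$.

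Write $\kappa(s)=\bigcup_B\kappa_B(s\cap B)$.

**Lemma 1.** *Let the laws of $D$ have length at most $\ell$. For every $(b,c)$-scheme there is a program $\Pi$ with state atoms $\bigcup_BK_B$ such that $AS(\Pi,A)=\{\kappa(s):s\in H(A)\}$ for all $A$. It has $O(T|D|^c)$ rules of length $O(1)$, with constants depending only on $b,c,\ell$.*

*Proof.* For $W\subseteq K_B$, let $[W]_B$ consist of $\mathit{not}\ \mathit{not}\ p$ for $p\in W$ and $\mathit{not}\ p$ for $p\in K_B\setminus W$.

Let $F$ be a conjunction of literals over fluent and action atoms. An *expansion* of $F$ is a body formed as follows. For each block $B$ that $F$ mentions, choose $u\subseteq B$ satisfying the literals of $F$ over $B$, and include $[\kappa_B(u)]_B$. For each action literal $a$ or $\neg a$ of $F$, include $\mathit{not}\ \mathit{not}\ a$ or $\mathit{not}\ a$, respectively. Then $A\cup s$ satisfies $F$ if and only if $A\cup\kappa(s)$ satisfies some expansion. If $F$ mentions $j$ blocks, it has at most $2^{bj}$ expansions.

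The program has three groups of rules.

1. $\bot\leftarrow[W]_B$, for every $B$ and every $W\subseteq K_B$ outside the range of $\kappa_B$.
2. $\bot\leftarrow E$, for every instance of a law and every expansion $E$ of the conjunction saying that the instance is violated.
3. $p\leftarrow E$, for every $B$, $u\subseteq B$ and $p\in\kappa_B(u)$, and every choice of one instance from $I(x)$ for each $x\in\Delta(u,p)$. Here $E$ ranges over the expansions of the conjunction of the chosen bodies with the literals saying that $B$ has value $u$.

A set $A\cup Y$ satisfies group 1 exactly when $Y=\kappa(s)$ for some $s$. In that case it satisfies group 3, and it satisfies group 2 exactly when no instance is violated in $A\cup s$.

No body has an unnegated atom. Hence $A\cup\kappa(s)$ has a derivation in $\Pi\cup A$ exactly when each $p\in\kappa(s)$ heads a rule with a true body. This means that all atoms in the duties $\Delta(s\cap B,p)$ are explained. The other atoms of positive time are explained by inertia. So (∗) gives the claimed equality.

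Groups 1 and 2 have $O(T|D|)$ rules. Since $|I(x)|\le|D|$, a block $B$ contributes
$$O\Big(|D|^{c-1}\Big(1+\sum_{x\in B^+}|I(x)|\Big)\Big)$$
rules to group 3, where the sum is over atoms of positive time. Each atom lies in at most two sets $B^+$, and $\sum_x|I(x)|\le T|D|$. The size bound follows. Each rule mentions at most $1+c\ell$ blocks and $c\ell$ action literals, which bounds its length. ∎

*Proof of Theorem 1.* We apply Lemma 1 to the following schemes. Atoms of time $0$ are omitted from duties, and unspecified duties are empty.

*Setting F.* Cut the fluent atoms into blocks of size $c$, the last possibly smaller. Put $\kappa_B(u)=u\cup\{p_B\}$, where $p_B$ is a new atom with duty $B$. The encoding is faithful and has rate at most $1+1/c+1/\nu$.

*Setting I, $c=1$.* Cut each sequence $f(0),\dots,f(T)$ into consecutive pairs, possibly followed by a singleton. Again put $\kappa_B(u)=u\cup\{p_B\}$. Each atom of $u$ has itself as duty. The duty of $p_B$ is the earliest atom of $B\setminus u$, if there is one. An atom of positive time is left out only if it is second in a block with $u=\emptyset$, and then its fluent is unchanged. The encoding is faithful and has rate at most $3/2+1/(T+1)$.

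*Setting I, $c\ge2$.* Use singleton blocks and $\kappa_B(u)=u$. The atom of $B$ has duty $B^+$. An atom $f(t)$ of positive time is left out only if both $f(t-1)$ and $f(t)$ are false. The encoding is faithful and has rate $1$.

*Setting E, $c=1$.* Choose $\rho'$ with $\gamma<\rho'<\min(\rho,2)$, and put $N=\lceil\rho'b\rceil$. By (1), we can fix $b$ so large that $\binom Nb\ge2^b$. Use blocks of size $b$, the last possibly smaller. Take $|K_B|=N$ and use $b$-element codewords. Distribute the atoms of $B$ over the atoms of each codeword, at most one to each. The rate is at most $N/b+N/\nu$. This is at most $\rho$ if first $b$ and then $T$ are large enough.

*Setting E, $c\ge2$.* Proceed in the same way with $N=b+1$. Every subset of $K_B$ or its complement has at least $N/2$ elements, so there are at least $2^b$ codewords that large. Duties of size at most two suffice. The rate is at most $1+1/b+N/\nu$. ∎

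### A.2 The Lower Bounds

A *hard domain* is a free domain in settings F and E, and a toggle domain in setting I. Given $\varepsilon$, a *short certificate* for a complete plan $A$ is a set $Y\in AS(\Pi,A)$ such that

- $|Y|\le(1-\varepsilon)nT/c$, and
- $Y\notin AS(\Pi,A')$ for every incomplete plan $A'$.

For closed encodings we use $AS_0$ in this definition.

We first show that a low rate forces short certificates. We then show that a small program cannot provide them for all complete plans.

**Lemma 2.** *Let $\rho<\rho_c$. There are $\varepsilon\in(0,1)$ and $T_0$, independent of $n$ and of the triggers, such that the following holds for $T\ge T_0$. In every encoding, or closed encoding, of a hard domain with rate at most $\rho$, every complete plan has a short certificate.*

*Proof.* Let $A$ be complete, and let $N\le\rho\nu$ be the number of state atoms. We have $N\ge\nu$: by faithfulness in settings F and I, and because $|H(A)|=2^\nu$ in setting E. So the cases with $\rho_c=1$ are vacuous. Three cases remain.

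*Setting F.* Take the set $Y$ corresponding to the empty trajectory. It occurs for no incomplete plan, and $|Y|\le(\rho-1)n(T+1)$. Since $\rho-1<1/c$, it is short for small $\varepsilon$ and large $T$.

*Setting I, $c=1$.* Take the set $Y$ corresponding to the alternating trajectory. By faithfulness, it occurs for no incomplete plan. It has at most $\nu/2$ fluent atoms, so $|Y|\le(\rho-\frac12)n(T+1)$. Since $\rho-\frac12<1$, it is short for small $\varepsilon$ and large $T$.

*Setting E, $c=1$.* There are $2^\nu$ sets $Y$ for $A$, and none for an incomplete plan. Put $k=(1-\varepsilon)nT$. For small $\varepsilon$ and large $T$ we have $1\le N/k<\gamma$. By (1), at most $2^{k\varphi(N/k)}<2^\nu$ sets of state atoms have $k$ or more elements. So one of the sets $Y$ is short. ∎

**Lemma 3.** *Let $c\ge1$ be an integer, $\varepsilon\in(0,1)$ and $\theta=200^{-1/\varepsilon}$. Consider one fluent with triggers $a_1\wedge b_1,\dots,a_m\wedge b_m$, where $m$ is large in terms of $c$ and $\varepsilon$. For every $T\ge1$ and every program $\Pi$ with at most $4T$ state atoms and $S\le T(\theta m)^{c+1}$ rules, some complete plan has no short certificate.*

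*Proof.* For a rule $R$, let $\mathit{pos}(R)$ be the set of action atoms that occur in its body unnegated or doubly negated. Let $\mathit{neg}(R)$ be the set of action atoms that occur as its head or under a single $\mathit{not}$. Fix orderings of the rules and of the atoms.

*Step 1: a background plan.* Form a plan $\omega$ by choosing one of $a_j(t),b_j(t)$, uniformly and independently for each $j$ and $t$. The probability that $\mathit{neg}(R)$ is disjoint from $\omega$ is at most $2^{-|\mathit{neg}(R)|}$.

Let $W$ be the union of those sets $\mathit{neg}(R)$ that are disjoint from $\omega$ and have more than $\sqrt m$ elements. The function $x2^{-x}$ decreases for $x\ge2$, so
$$\mathbb E|W|\le Tm^{c+1}\sqrt m\,2^{-\sqrt m}\le T$$
for large $m$. Fix $\omega$ with $|W|\le T$. We also assume $\sqrt m\le\theta m$.

At each step, $m$ action atoms lie outside $\omega$. Let $z$ range over the $m^T$ sets consisting of one such atom per step. The plan $\omega\cup z$ is complete, and $\omega\cup Z$ is incomplete for every $Z\subsetneq z$. We show that fewer than $m^T$ of the plans $\omega\cup z$ have short certificates.

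*Step 2: the part of $z$ used by a derivation.* Let $Y$ be a short certificate for $\omega\cup z$. Take a derivation of $\omega\cup z\cup Y$, and let $R_1,\dots,R_{|Y|}$ be its rules for the atoms of $Y$. Each set $P_i=\mathit{pos}(R_i)\setminus\omega$ is contained in $z$.

Scan these rules in order. *Mark* $R_i$ if $P_i$ has at least $c+1$ atoms outside the sets $P_j$ of the rules marked so far. Let $k$ be the number of marked rules and $Z_1$ the union of their sets $P_i$. Put $Z_2=\bigcup_iP_i\setminus Z_1$ and $l=|Z_2|$. Then
$$|Z_1|\ge(c+1)k,\qquad l\le c|Y|\le(1-\varepsilon)T .$$
Put $Z_0=Z_1\cup Z_2\cup(z\cap W)$.

*Step 3: recovering the rest of $z$.* Suppose that $Z_0\subseteq Z\subsetneq z$, and put $X=\omega\cup Z\cup Y$. The bodies of the rules $R_i$ remain true in $X$, so $X$ has a derivation in $\Pi\cup\omega\cup Z$. But $\omega\cup Z$ is incomplete, so $X$ is not an answer set of that program. Hence $X$ violates a rule of $\Pi$. Let $R$ be the first such rule. It is determined by $Y$ and $Z$.

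Since $X$ violates $R$, the set $\mathit{neg}(R)$ is disjoint from $\omega$. Since $\omega\cup z\cup Y$ satisfies $R$, the set $\mathit{neg}(R)$ contains an atom of $z\setminus Z$. That atom is not in $W$, and therefore $|\mathit{neg}(R)|\le\sqrt m$. So one of at most $\sqrt m$ indices identifies a further atom of $z$. Starting from $Z_0$, we recover $z$ with $T-|Z_0|\le T-(c+1)k-l$ such indices.

*Step 4: counting.* The set $z$ is determined by $Y$, the set $z\cap W$, the set of marked rules, the set $Z_2$, and the indices. So the number of sets $z$ with a short certificate is at most
$$2^{4T}\,2^T\sum_{k,l}\binom Sk\binom Tl m^l(\theta m)^{T-(c+1)k-l},$$
where $l\le(1-\varepsilon)T$ and $(c+1)k+l\le T$. Using $\binom Sk\le T^k(\theta m)^{(c+1)k}/k!$, we bound this by
$$32^Tm^T\sum_{k,l}\frac{T^k}{k!}\binom Tl\theta^{T-l}\le(64e\,\theta^\varepsilon)^Tm^T<m^T.\qquad∎$$

*Proof of Theorem 2.* Take $\varepsilon$ and $T_0$ from Lemma 2. Let $D$ be the hard domain with the triggers of Lemma 3. Its laws have length at most $4$, and $|D|\le4m+3\le7m$. An encoding of rate at most $\rho<2$ has at most $4T$ state atoms. By Lemmas 2 and 3, it has more than $T(\theta m)^{c+1}$ rules. Put $\delta=(\theta/7)^{c+1}$. ∎

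## Appendix B. Proofs for Section 4

We use the following theorem of Nešetřil and Rödl (1977) and Abramson and Harrington (1978). Hypergraphs are finite, $w$-uniform and linearly ordered. Copies are induced and preserve the order.

**Ramsey Theorem.** *For all hypergraphs $\mathcal F,\mathcal G$ and every $r$, there is a hypergraph $\mathcal G'$ such that, under every $r$-colouring of the copies of $\mathcal F$ in $\mathcal G'$, some copy of $\mathcal G$ has all its copies of $\mathcal F$ in one colour.*

Applying the theorem once for each induced subhypergraph of $\mathcal G$ gives a hypergraph $\mathcal G'$ with the following property.

> (R) Under every $r$-colouring of the vertex subsets of $\mathcal G'$, there is a copy of $\mathcal G$ in which subsets inducing isomorphic ordered hypergraphs have equal colours.

*Proof of Theorem 3.* We arrange for a complete plan to need only a few true action atoms, so that their support contributes little.

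*Step 1: parameters.* Take $\varepsilon$ and $T_0$ from Lemma 2. Choose

- an integer $w\ge c+1$ with $w\eta>\binom{c+1}2$;
- an integer $M$ with $(M/c)^{\varepsilon/2}>32$;
- a prime $p\ge w$ so large that $n=\lfloor p^2/M\rfloor$ is at least $2cwp/\varepsilon$.

Put $\ell=w+2$, $\beta=1/(2w)$ and $w^*=(c+1)w-\binom{c+1}2$. Fix $T\ge T_0$ and put $L=nT$. A program of rate at most $\rho$ has at most $4L$ state atoms. After renaming, we may take them from a fixed list of $4L$ atoms.

Let $V=\{1,\dots,w\}\times\mathbb Z_p$. It contains the $p^2$ *lines* $\{(i,\alpha i+\alpha'):1\le i\le w\}$, where $\alpha,\alpha'\in\mathbb Z_p$. Two lines share at most one point. Give each of the $n$ fluents $M$ lines of its own.

The set of *ports* is $P=V\times\{0,\dots,T-1\}$, with a fixed linear order. Thus
$$|P|\le\varepsilon L/(2c).$$
A *slot of $(f,t)$* is a set $e\times\{t\}$, where $e$ is a line of $f$. A *pattern* is a set of slots. For $J\subseteq P$, let $E(J)$ be the set of slots contained in $J$. Any $c+1$ slots cover at least $w^*$ ports, so
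$$|J|<w^*\ \Longrightarrow\ |E(J)|\le c.\tag{2}$$

*Step 2: the description.* Let $\mathcal G$ have a vertex $(v,\pi)$ for every port $v$ and pattern $\pi$, ordered first by $v$. Its edges are the sets $\sigma\times\{\pi\}$ with $\sigma\in\pi$. For fixed $J$, the ordered hypergraph induced on $J\times\{\pi\}$ depends, up to isomorphism, only on $\pi\cap E(J)$.

Let $\mathcal R$ be the finite set of all rules whose atoms are ports or listed state atoms. Choose $\mathcal G'$ with property (R) for $r=2^{|\mathcal R|}$.

For an integer $q$, the action names are the triples $(u,x,y)$, where $u\in V$, $x$ is a vertex of $\mathcal G'$, and $1\le y\le q$. The triggers of $f$ are the conjunctions
$$\bigwedge_{u\in e}(u,x_u,y_u)$$
such that $e$ is a line of $f$ and $\{x_u:u\in e\}$ is an edge of $\mathcal G'$. Let $D$ be the hard domain with these triggers. From now on only $q$ grows, so $|D|=\Theta(q^w)$. We write action atoms as triples $(v,x,y)$ with $v\in P$.

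Suppose that $\Pi$ is a closed encoding of rate at most $\rho$ with at most $|D|^{c+1-\eta}=o(q^{w^*})$ rules, each of length at most $|D|^\beta=O(\sqrt q)$. We derive a contradiction for all large $q$.

*Step 3: removing negated action atoms.* Replace each rule $a\leftarrow\mathit{Body}$ whose head is an action atom by
$$\bot\leftarrow\mathit{Body},\ \mathit{not}\ a\qquad\text{and}\qquad a\leftarrow\mathit{Body},\ \mathit{not}\ \mathit{not}\ a .$$
This preserves satisfaction and derivations.

The *skeleton* of a rule $R$ is obtained by deleting its singly negated action atoms. The action atoms that remain are exactly those of $\mathit{pos}(R)$. For each skeleton of a rule of $\Pi$, choose one rule with that skeleton as its *representative*.

For every pair $(v,x)$, independently *select* one atom $[v,x]=(v,x,y)$, with $y$ uniform. Any $j$ distinct action atoms are all selected with probability at most $q^{-j}$. Call a skeleton selected if all its action atoms are. Each of the following events has probability $o(1)$.

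- *Some skeleton with at least $w^*$ action atoms is selected.* Indeed, there are only $o(q^{w^*})$ skeletons.
- *Some skeleton with $j<w^*$ action atoms is selected, and its representative has a selected action atom under a single $\mathit{not}$ that is not among these $j$ atoms.* For each $j$ there are $O(q^j)$ skeletons, and each contributes $O(\sqrt q\,q^{-j-1})$.

Rules in which an atom of $\mathit{pos}(R)$ also occurs under a single $\mathit{not}$ have unsatisfiable bodies, and we take them to have been deleted before the skeletons were formed. Fix a selection avoiding both events, and let $\Pi'$ be the set of selected skeletons. No representative of a member of $\Pi'$ has a selected atom under a single $\mathit{not}$.

Let $A$ be a plan of selected atoms. The rules of $\Pi'$ with bodies true in $A\cup Y$ are exactly the skeletons of the rules of $\Pi$ with bodies true in $A\cup Y$; one inclusion uses the representatives. A rule and its skeleton have the same head and the same unnegated body atoms. Hence $AS_0(\Pi,A)=AS_0(\Pi',A)$.

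*Step 4: making each rule depend on at most $c$ slots.* Colour each vertex set $\{x_1<\dots<x_j\}$ of $\mathcal G'$ by a subset of $\mathcal R$. A rule belongs to the colour if it has exactly $j$ ports $v_1<\dots<v_j$ and becomes a rule of $\Pi'$ when each $v_i$ is replaced by $[v_i,x_i]$. Identify $\mathcal G$ with the copy given by (R).

For a pattern $\pi$, put
$$A_\pi=\{[v,(v,\pi)]:v\in P\}.$$
The copy is induced, so $A_\pi$ triggers $f$ at step $t$ exactly when $\pi$ contains a slot of $(f,t)$.

Let $\Pi_\pi\subseteq\mathcal R$ consist of the rules that become rules of $\Pi'$ when each port $v$ is replaced by $[v,(v,\pi)]$. Rules of $\Pi'$ that do not arise in this way have an action atom outside $A_\pi$, and so have false bodies under $A_\pi$. Therefore
$$Y\in AS_0(\Pi,A_\pi)\iff P\cup Y\text{ is an answer set of }\Pi_\pi.\tag{3}$$

A rule with port set $J$ belongs to $\Pi_\pi$ exactly when it belongs to the colour of $J\times\{\pi\}$. By (R), *its membership in $\Pi_\pi$ depends only on $\pi\cap E(J)$*. If it belongs to any $\Pi_\pi$, then $|J|<w^*$, so $|E(J)|\le c$ by (2).

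*Step 5: counting.* Let $z$ be one of the $M^L$ patterns with exactly one slot for each pair $(f,t)$. The plan $A_z$ is complete, so by Lemma 2 it has a short certificate $Y$. A derivation of $P\cup Y$ in $\Pi_z$ uses $|P|+|Y|\le(1-\varepsilon/2)L/c$ rules. Let $Z_0$ be the union of the sets $z\cap E(J)$ over their port sets $J$. Then $|Z_0|\le(1-\varepsilon/2)L$.

Suppose that $Z_0\subseteq Z\subsetneq z$. By Step 4, the rules of the derivation belong to $\Pi_Z$. Since $A_Z$ is incomplete, (3) shows that $P\cup Y$ violates some rule of $\Pi_Z$. Take the first such rule in a fixed order on $\mathcal R$, and let $J$ be its port set. This rule is not in $\Pi_z$, so one of the at most $c$ slots of $E(J)$ lies in $z\setminus Z$.

Thus $z$ is determined by $Y$, $Z_0$, and $L-|Z_0|$ indices from $\{1,\dots,c\}$. Consequently
$$M^L\le2^{4L}\sum_{l\le(1-\varepsilon/2)L}\binom LlM^lc^{L-l}\le\big(32\,(c/M)^{\varepsilon/2}\big)^LM^L<M^L,$$
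a contradiction. ∎

*Proof of Theorem 4.* We use a form of saturation (Eiter and Gottlob 1995). Choose $k$ with $k/(2^k-1)<\rho-1$. Cut the fluent atoms of positive time into blocks of size $2^k-1$, the last possibly smaller. Give each block $B$ a set $K_B$ of $k$ new atoms. Assign distinct nonempty sets $U_x\subseteq K_B$ to the atoms $x\in B$.

Write the literals of law instances using $\mathit{not}$ and $\mathit{not}\ \mathit{not}$. The program consists of:

1. a choice rule for every fluent atom, and a denial of every violation of an instance;
2. $\bot\leftarrow\mathit{not}\ p$, for every new atom $p$;
3. $\bigvee U_x\leftarrow K_B\setminus U_x,\ E$, for every $x\in B$ and every body $E$ of a member of $I(x)$;
4. $\bigvee U\leftarrow K_B\setminus U$, for every nonempty $U\subseteq K_B$ assigned to no atom.

The models with action atoms $A$ are the sets $X=A\cup s\cup\bigcup_BK_B$ such that no instance is violated in $A\cup s$. Add the facts $A$ and take the reduct with respect to $X$. Every model of this reduct contains $A\cup s$.

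Consider a subset of $X$ that omits exactly $U$ from $K_B$. It falsifies a head $\bigvee U'$ when $U'\subseteq U$, and it contains $K_B\setminus U'$ when $U\subseteq U'$. So among the rules for $B$ it can violate only those with head $\bigvee U$. For nonempty $U$, it violates one exactly when $U$ is unassigned, or $U=U_x$ and $x$ is explained in $A\cup s$.

Hence $X$ is minimal exactly when all fluent atoms of positive time are explained. By (∗), the program is a faithful encoding. It has $O(T|D|)$ rules and rate at most $1+k/(2^k-1)+k/\nu$, which is at most $\rho$ for large $T$. ∎
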